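\documentclass[reqno]{llncs}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\Nmax}{N_{\max}}

\begin{document}

\title{The Existence of a Sparse Wasserstein Barycenter\\ is $\PNP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt and Patterson proved that it is NP-hard to find a Wasserstein barycenter with at most $N$ support points. They left open whether a related decision problem, SCMP, is in NP, and whether a barycenter can be verified efficiently. We determine how far their hardness result can be raised. SCMP is in NP, and so is the existence of a sparse barycenter if the dimension or the number of measures is fixed. If both are part of the input, verification is coNP-complete and the existence of a sparse barycenter is $\PNP$-complete. This holds even for equally weighted measures that are each uniform on three points of $\{0,1\}^d$. On these instances, a support bound $N$ corresponds to $\Theta(N\log N)$ adaptive queries to an NP oracle, up to an additive term logarithmic in the input size. For non-uniform measures with integer coordinates, it is $\PNP$-hard to tell whether the size of a sparsest barycenter equals the trivial lower bound or the general upper bound.
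\end{abstract}

\section{Introduction}

A Wasserstein barycenter is an average of probability measures with respect to the cost of mass transport \cite{ac-11}. For measures of finite support, it solves a linear program of exponential size, and it can always be chosen with few support points \cite{abm-16}. This paper is about deciding how few.

Borgwardt and Patterson \cite{bp-19} showed that finding a barycenter within a prescribed support size is NP-hard, already for three measures in the plane. Without a prescribed size, Altschuler and Boix-Adser\`a gave a polynomial algorithm in fixed dimension \cite{ab-21} and proved NP-hardness in general, even for $0/1$ coordinates \cite{ab-22}. See \cite{wx-25} for approximation algorithms. Emami and Pass \cite{ep-24} showed that uniform two-point measures always have a two-point barycenter, while uniform three-point measures need not have a three-point barycenter.

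To our knowledge, NP-hardness is the strongest known lower bound for the sparse problem, and no matching upper bound is known. Section 5 of \cite{bp-19} names two obstacles to containment in NP: masses may need many bits, and optimality may be difficult to certify. We measure both obstacles and show that, together, they make the problem complete for $\PNP$, the class of languages decided in polynomial time with an NP oracle.

\subsection{Barycenters and Couplings}

Let $P_1,\dots,P_m$ be probability measures with finite support in $\Q^d$ and rational masses, and let $\lambda_1,\dots,\lambda_m$ be positive rational weights of sum one. A {\em barycenter} minimizes $\phi(P)=\sum_i\lambda_iW_2(P,P_i)^2$, where $W_2$ is the quadratic Wasserstein distance. We write $\phi^*$ for the minimum.

A {\em tuple} $s=(\x_1,\dots,\x_m)$ consists of one support point from each measure. Its {\em mean} is $\sum_i\lambda_i\x_i$ and its {\em cost} is
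\begin{equation}\label{eq:cost}
c(s)=\sum_{i=1}^m\lambda_i\|\x_i\|^2-\Big\|\sum_{i=1}^m\lambda_i\x_i\Big\|^2 .
\end{equation}
A {\em coupling} is a probability distribution on tuples with marginals $P_1,\dots,P_m$. Its cost is $\E\,c$. We use the following facts from \cite{ac-11,abm-16}. The least cost of a coupling is $\phi^*$. The barycenters are exactly the images of the optimal couplings under the mean. Distinct tuples of an optimal coupling have distinct means, so the coupling and its barycenter have the same masses.

\subsection{Sparsest Barycenters}

Let $\sigma$ be the least number of support points of a barycenter, and let $|P_i|$ be the support size of $P_i$. By \cite{abm-16},
\begin{equation}\label{eq:range}
\max_i|P_i|\;\le\;\sigma\;\le\;\Nmax:=\sum_{i=1}^m|P_i|-m+1 .
\end{equation}
The Sparse Barycenter Problem of \cite{bp-19} asks for a barycenter with at most $N$ support points, or for the statement that there is none. We study the decision that it contains.

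\medskip
\noindent{\bf Sparse Barycenter Existence [SBE]}

\noindent\textbf{Input:} Measures $P_1,\dots,P_m$, weights $\lambda$, a positive integer $N$

\noindent\textbf{Decide:} Is $\sigma\le N$?
\medskip

The decision problem of \cite{bp-19} uses a cost bound in place of optimality. In our terms, it reads as follows.

\medskip
\noindent{\bf Sparse Combination Measure Problem [SCMP]}

\noindent\textbf{Input:} Measures $P_1,\dots,P_m$, weights $\lambda$, a positive integer $N$, a rational $\Phi$

\noindent\textbf{Decide:} Is there a coupling with at most $N$ tuples and cost at most $\Phi$?

\subsection{Outline of the Paper}

Section \ref{sec:results} states the results and derives the first two from a reduction and an algorithm. Section \ref{sec:tools} turns Boolean circuits into measures. Section \ref{sec:hard} contains the reductions from $\PNP$. Section \ref{sec:upper} proves the upper bounds and treats verification. Open questions follow in Section \ref{sec:open}.

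\section{Results and the Strategy of the Proof}\label{sec:results}

Unless stated otherwise, $m$ and $d$ are part of the input, numbers are written in binary, and reductions are polynomial many-one reductions. Logarithms have base two. An {\em oracle machine} is a polynomial-time machine with a SAT oracle. The class $\mathrm{P}^{\mathrm{NP}[z(n)]}$ allows it $z(n)$ adaptive queries on inputs of length $n$.

\subsection{Results}

We call an input a {\em cube instance} if
\begin{itemize}
\item each measure has three distinct support points, each of mass $1/3$,
\item all weights equal $1/m$,
\item and all support points lie in $\{0,1\}^d$.
\end{itemize}

\begin{theorem}[Completeness]\label{thm:main}
SBE is $\PNP$-complete, even for cube instances. Moreover, there is a constant $\gamma>0$ such that, for each fixed $0<\varepsilon<1$, it is $\PNP$-hard to distinguish cube instances with $\sigma\le m^\varepsilon$ from those with $\sigma\ge\gamma m$.
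\end{theorem}

So SBE is in neither NP nor coNP, unless these classes coincide.

Hardness for cube instances may be unexpected. The classical complete problems for $\PNP$ and its function class $\mathrm{FP}^{\mathrm{NP}}$, such as uniqueness and length of a shortest traveling salesman tour \cite{p-84,k-88}, rely on exponentially large numbers in the input. With small numbers, $O(\log n)$ queries suffice for them. A cube instance contains no large numbers. Here, the number of queries is governed by the support bound.

\begin{theorem}[Support Size and Oracle Queries]\label{thm:queries}
\begin{enumerate}
\item[(a)] On cube instances, SBE is decided by an oracle machine with $O(N\log N+\log(md))$ queries.
\item[(b)] Fix an oracle machine $\cM$. Given an input $x$ and a power of two $r\ge2$ such that $\cM$ makes at most $r\log r$ queries on $x$, one can construct in time $\mathrm{poly}(|x|,r)$ a cube instance that has $\sigma\le30r$ if and only if $\cM$ accepts $x$.
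\item[(c)] For each fixed integer $\kappa\ge1$, SBE on cube instances with $N\log N\le(\log m)^\kappa$ is complete for $\mathrm{P}^{\mathrm{NP}[O(\log^\kappa n)]}$.
\end{enumerate}
\end{theorem}

Next, we classify all fixed support bounds. The case $N=1$ is trivial.

\begin{theorem}[Fixed Support Bounds]\label{thm:fixed}
For $N=2$, SBE is coNP-complete. For each fixed $N\ge3$, it is $\PNP$-complete for equally weighted uniform three-point measures in $\Z^d$, and $\mathrm{P}^{\mathrm{NP}[O(\log n)]}$-complete for cube instances.
\end{theorem}

For uniform three-point measures, the case $N=3$ asks whether the multi-marginal transport problem has a Monge solution, the question studied in \cite{ep-24}. With non-uniform masses, even the two ends of the range (\ref{eq:range}) are hard to tell apart.

\begin{theorem}[The Largest Possible Gap]\label{thm:ends}
For equally weighted, not necessarily uniform measures in $\Z^d$ with $\max_i|P_i|=3$, it is $\PNP$-hard to distinguish $\sigma=3$ from $\sigma=\Nmax$.
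\end{theorem}

The last two theorems answer the questions of \cite[Section 5]{bp-19}. Their upper bounds use only standard facts about linear programs.

\begin{theorem}[Size of the Masses]\label{thm:mass}
In a cube instance, each mass of a sparsest barycenter is at least $\frac13\sigma^{-\sigma/2}$. For each power of two $r\ge2$, there is a cube instance of size $\mathrm{poly}(r)$ with $\sigma\le30r$ in which every barycenter has a support point of mass at most $r^{-r}$.
\end{theorem}

\begin{theorem}[Containment and Verification]\label{thm:np}
SCMP is in NP. SBE is in NP if $m$ or $d$ is fixed. Deciding whether a given rational measure of finite support is a barycenter is coNP-complete, even for cube instances and a given measure with three support points.
\end{theorem}

Thus NP-hardness cannot be raised to a larger class for SCMP, or for the three planar measures of \cite{bp-19}, unless that class collapses to NP.

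\subsection{Strategy of the Proof}

Theorems \ref{thm:main} and \ref{thm:queries} rest on two statements, proved in Sections \ref{subsec:had} and \ref{subsec:contain}.

\begin{proposition}[Reduction]\label{prop:red}
Let $\cM,x,r$ be as in Theorem \ref{thm:queries}(b), and let $R\ge1$ be an integer. In time $\mathrm{poly}(|x|,r,R)$, one can construct a cube instance with $\sigma\le30r$ if $\cM$ accepts $x$, and $\sigma\ge R$ otherwise. It has $R\le m\le m_0+KR$ measures, where $m_0=\mathrm{poly}(|x|,r)$ and $K$ is an absolute constant.
\end{proposition}

\begin{proposition}[Oracle Algorithm]\label{prop:alg}
An oracle machine can compute $\phi^*$ and decide SBE. On cube instances, the decision needs $O(N\log N+\log(md))$ queries.
\end{proposition}

The reduction starts from an observation of Krentel \cite{k-88}: read as a binary number, the correct oracle answers are the largest ones that can be certified. This number cannot serve as a cost in a cube instance, where costs are small multiples of $1/m^2$. Instead, we make the marginal constraints compute it as the {\em mass} of an event. A Hadamard matrix lets $O(r)$ support points store $r\log r$ bits in this way.

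\begin{proof}[of Theorems \ref{thm:main} and \ref{thm:queries}]
All upper bounds follow from Proposition \ref{prop:alg}. Proposition \ref{prop:red} with any $R>30r$ gives Theorem \ref{thm:queries}(b). The number of queries is polynomial, so this proves $\PNP$-hardness. If we also take $R\ge\max\{m_0,(30r)^{1/\varepsilon}\}$, then $30r\le m^\varepsilon$ and $R\ge m/(K+1)$. This gives the gap in Theorem \ref{thm:main}.

For Theorem \ref{thm:queries}(c), let $\cM$ make at most $z=O(\log^\kappa|x|)$ queries. Take the least power of two $r\ge2$ with $r\log r\ge z$, and set $N=30r$. Then $N\log N=O(\log^\kappa|x|)$. If $R$ is a sufficiently large fixed power of $|x|$, we have $R>N$ and $N\log N\le(\log m)^\kappa$. \qed
\end{proof}

\section{From Circuits to Measures}\label{sec:tools}

A {\em quadratic} is a polynomial of degree at most two with integer coefficients in $0/1$ variables. We write $\|q\|$ for the sum of the absolute values of its coefficients.

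\subsection{Quadratic Costs}

We first describe each measure $P_i$ by a set $L_i$ of {\em labels} with masses, and choose locations afterwards. For a label $e$, the variable $[e]$ indicates that a tuple contains $e$. An affine function of these variables has the same expectation under all couplings. The next lemma extends the embedding by edge indicators used in \cite{ab-22}.

\begin{lemma}[Realization]\label{lm:real}
Let $q$ be a quadratic in the variables $[e]$, and let $\lambda_i=1/m$. The labels can be placed at distinct points so that $c-\frac{2}{m^2}q$ is affine and distinct tuples have distinct means. The points can be chosen in $\{0,1\}^d$ in time polynomial in $\|q\|+\sum_i|L_i|$, or in $\Z^d$ in time polynomial in the binary size of the data.
\end{lemma}

\begin{proof}
By (\ref{eq:cost}), $c$ is an affine function minus $m^{-2}\|\sum_i\x_i\|^2$. A product of two variables of the same measure is affine on tuples. So consider a term $\beta[e][f]$ of $q$ with $e\in L_i$, $f\in L_k$ and $i\ne k$.

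If $\beta<0$, add $|\beta|$ coordinates that are $1$ at $e$ and $f$, and $0$ at all other labels. Each contributes $([e]+[f])^2$ to $\|\sum_i\x_i\|^2$, which is $2[e][f]$ up to affine terms. If $\beta>0$, add $\beta$ coordinates that are $1$ exactly at $e$ and on $L_k\setminus\{f\}$. Each contributes $([e]+1-[f])^2$, which is $-2[e][f]$ up to affine terms.

Finally, give each label a coordinate that is $1$ only at this label. These coordinates add a constant and separate all points and all means. For the integer version, write $|\beta|$ as a sum of $O(1+\log|\beta|)$ squares of powers of two, and use one scaled coordinate for each square. \qed
\end{proof}

The optimal couplings are then those that minimize $\E\,q$.

A {\em penalty} for a set $\cF$ is a quadratic that is $0$ on $\cF$ and at least $1$ elsewhere. Penalties can be built in stages. If $\Pi_1$ is a penalty for $\cF_1$ and a quadratic $\Pi_2$ is nonnegative on $\cF_1$, then $(\|\Pi_2\|+1)\Pi_1+\Pi_2$ is a penalty for the zeros of $\Pi_2$ in $\cF_1$.

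\begin{lemma}[Tight Tuples]\label{lm:tight}
Let $\Pi$ be a penalty for a set $\cF$ of tuples, $q_0$ a quadratic, and $\pi$ a real affine function with $q_0\ge\pi$ on $\cF$. Call a tuple {\em tight} if it lies in $\cF$ and has $q_0=\pi$. Suppose that some coupling uses only tight tuples, and that $\Lambda>|q_0-\pi|$ on all tuples. Then a coupling minimizes $\E(q_0+\Lambda\Pi)$ if and only if it uses only tight tuples.
\end{lemma}

\begin{proof}
The function $q_0+\Lambda\Pi-\pi$ is zero on tight tuples and positive on all others, and $\E\,\pi$ does not depend on the coupling. \qed
\end{proof}

\subsection{Transcripts of an Oracle Machine}

Consider a circuit of AND and NOT gates, with one variable for each input and each gate. Take the term $uv-2uw-2vw+3w$ for each gate $w=u\wedge v$, the term $(u+w-1)^2$ for each gate $w=\neg u$, and $1-w$ for the output gate $w$. As is well known, their sum $Q$ is a penalty for the set $\Omega\subseteq\{0,1\}^k$ of accepted inputs together with their gate values, and $\|Q\|=O(k)$. We identify an accepted input with its element of $\Omega$.

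Let an oracle machine $\cM$ make at most $z$ queries on $x$. A {\em transcript} $\tau$ consists of a string in $\{0,1\}^z$ and a list of truth assignments with the following property. When $\cM$ is run with the string as its oracle answers, it makes at most $z$ queries, the list contains a satisfying assignment for each query answered by $1$, and all unused bits are $0$. Let $\val(\tau)$ be the string read as a binary number, with the first answer as the leading bit. Let $\out(\tau)$ be $1$ if this run accepts, and $0$ otherwise. A circuit that recognizes transcripts and computes $\out$ can be built in time $\mathrm{poly}(|x|,z)$. Let $V$ be the largest value of a transcript.

\begin{lemma}[Krentel \cite{k-88}]\label{lm:krentel}
Every transcript of value $V$ contains the correct oracle answers. In particular, it has $\out=1$ if and only if $\cM$ accepts $x$.
\end{lemma}

\begin{proof}
The correct answers extend to a transcript. Where another transcript first differs from them, it answers the same query wrongly. An answer $1$ comes with a satisfying assignment, so the wrong answer is $0$ and the value is smaller. \qed
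\end{proof}

\subsection{Balanced Laws}

We pass through an intermediate problem. Its data are a penalty $Q$ for a set $\Omega\subseteq\{0,1\}^k$, a linear function $t$ with integer coefficients, and {\em balance functions} $g_j(y)=y_{a_j}-y_{b_j}$ for $j=1,\dots,J$.

A probability law on $\Omega$ is {\em balanced} if $\E\,g_j=0$ for all $j$. We assume that one exists. A balanced law is {\em optimal} if it maximizes $\E\,t$, and we denote the maximum by $\nu$. The {\em weight} of a real combination $\sum_j\theta_jg_j$ is $\sum_j|\theta_j|$. The combination is a {\em certificate} if
\begin{equation}\label{eq:cert}
t+\sum_j\theta_jg_j\le\nu\quad\text{on }\Omega .
\end{equation}
In this case, a balanced law is optimal exactly if equality holds in (\ref{eq:cert}) on its support.

\begin{lemma}[Simulation of Balanced Laws]\label{lm:sim}
Suppose we are given these data and an integer $\Theta$ such that a certificate of weight at most $\Theta$ exists. Then one can construct $1+k+2J$ equally weighted uniform three-point measures with the following properties.
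\begin{enumerate}
\item[(a)] For each barycenter there is an optimal law $\mu$, together with disjoint sets of support points of the barycenter, one of mass $\mu(y)/3$ for each atom $y$ of $\mu$.
\item[(b)] If an optimal law has $n$ atoms, then $\sigma\le6n$. If $n=1$, then $\sigma=3$.
\end{enumerate}
A cube instance is obtained in time $\mathrm{poly}(k,J,\|Q\|,\|t\|,\Theta)$. An instance in $\Z^d$ is obtained in time polynomial in the binary size of the data.
\end{lemma}

\begin{proof}
The first measure has labels $0,1,2$, called {\em modes}, with indicators $M_0,M_1,M_2$. Each other measure has one marked and two unmarked labels. The indicators of the marked labels are called $X_a$ for $a\le k$, and $Y_j,Z_j$ for $j\le J$. Each has expectation $1/3$. Let $\cF$ be the set of tuples that match a row of the following table, for some $y\in\Omega$ or some $\omega\in\{0,1\}^J$.
\[
\begin{array}{c|ccc}
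\text{mode}\;&\;X_a\;&\;Y_j\;&\;Z_j\;\\\hline
0&y_a&0&y_{b_j}\\
1&\;1-y_a\;&y_{a_j}&0\\
2&0&\omega_j&\omega_j
\end{array}
\]

{\em A penalty for $\cF$.} For a quadratic $f$ on $\{0,1\}^k$, put
\[\tilde f=f(X)+M_1\big(f(\mathbf 1-X)-f(X)\big)-M_2f(0).\]
This is a quadratic, because $f(\mathbf 1-X)-f(X)$ is affine. It equals $f(X)$ in mode $0$ and $f(\mathbf 1-X)$ in mode $1$. It vanishes in mode $2$ if $X=0$.

The penalty $\Pi_1=M_2\sum_aX_a+M_0\sum_jY_j+M_1\sum_jZ_j$ enforces the zeros in the table. Where $\Pi_1=0$, we have
\begin{align*}
M_0(Z_j+X_{b_j})-2Z_jX_{b_j}&=M_0(Z_j-X_{b_j})^2,\\
M_1(1-Y_j-X_{a_j})+2Y_jX_{a_j}&=M_1(1-Y_j-X_{a_j})^2,\\
M_2(Y_j+Z_j)-2Y_jZ_j&=M_2(Y_j-Z_j)^2 .
\end{align*}
Let $\Pi_2$ be $\tilde Q$ plus the sum of all left-hand sides. The stages $\Pi_1,\Pi_2$ give a penalty $\Pi$ for $\cF$.

{\em The cost.} On $\cF$, the affine function $G_j=X_{a_j}+X_{b_j}+2Y_j-2Z_j-2M_1$ equals $g_j(y)$ in modes $0$ and $1$, and it vanishes in mode $2$. For a certificate $\theta$ of weight at most $\Theta$, set
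\[q_0=-\tilde t,\qquad \pi=\sum_j\theta_jG_j-\nu(M_0+M_1).\]
Then $q_0\ge\pi$ on $\cF$. Equality holds in mode $2$, and it holds in the other modes exactly if $y$ attains equality in (\ref{eq:cert}). Since $|\nu|\le\|t\|$ and $\|G_j\|\le8$, the number $\Lambda=\|\tilde t\|+\|t\|+8\Theta+1$ exceeds $|q_0-\pi|$ everywhere. We apply Lemma \ref{lm:real} to $q_0+\Lambda\Pi$. This requires no knowledge of $\theta$ or $\nu$, and it takes the stated time.

{\em Proof of (b).} Let $\mu$ be an optimal law with $n$ atoms. Draw $y$ from $\mu$ and, independently, a uniform mode. Follow the table with $\omega_j=1-y_{a_j}$. Then $\E X_a=\E Y_j=1/3$, and $\E Z_j=(\E y_{b_j}+1-\E y_{a_j})/3=1/3$. One further fair coin decides whether all measures with indicator $0$ take their first or their second unmarked label. The result is a coupling with at most $6n$ tuples, all tight. So Lemma \ref{lm:tight} applies, and this coupling is optimal.

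If $n=1$, then $y_{a_j}=y_{b_j}$ for all $j$, so each indicator is $1$ in exactly one mode. We use the two unmarked labels in the other two modes and obtain three tuples.

{\em Proof of (a).} An optimal coupling uses only tight tuples. Let $\E_0$ and $\E_1$ denote expectation conditional on modes $0$ and $1$. From $\E X_a=1/3$ we get $\E_0y_a=\E_1y_a$. From $\E Y_j=\E Z_j$ we get $\E_1y_{a_j}=\E_0y_{b_j}$. Hence the law $\mu$ of $y$ in mode $0$ is balanced. It is optimal because the tuples are tight. For each atom $y$, take the means of the tuples in mode $0$ with $X=y$. \qed
\end{proof}

\section{Barycenters That Follow an Oracle Machine}\label{sec:hard}

\subsection{A Fixed Support Bound}\label{subsec:fixed}

We begin with the simplest use of Lemma \ref{lm:sim}.

\begin{proof}[of hardness in Theorem \ref{thm:fixed} for $N\ge3$]
Let $R=N+1$. Let $\Omega$ consist of the pairs $(\tau,\rho)$ of a transcript and a number $\rho\in\{0,\dots,R\}$ such that $\rho\ne0$ if and only if $\out(\tau)=0$. The circuit receives $\rho$ through the indicators $[\rho=i]$. Take $t=\val$ and the balance functions $[\rho=i]-[\rho=1]$ for $2\le i\le R$.

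A transcript of value $V$, with $\rho=0$ or with $\rho$ uniform on $\{1,\dots,R\}$ as required, gives a balanced law. So $\nu=V$, and $\theta=0$ is a certificate. We now use Lemmas \ref{lm:krentel} and \ref{lm:sim}. If $\cM$ accepts, some optimal law has one atom, and $\sigma=3$. If $\cM$ rejects, $\rho$ is uniform on $\{1,\dots,R\}$ under every optimal law, and $\sigma\ge R>N$.

The instance in $\Z^d$ has polynomial size. Since $\|t\|<2^z$, so does the cube instance when $z=O(\log|x|)$. \qed
\end{proof}

\subsection{Storing the Oracle Answers in a Mass}\label{subsec:had}

We now replace the objective $\val$ by a single bit. The construction is related to ill-conditioned $0/1$ matrices. Such matrices of order $n$, whose inverses have entries of size $n^{\Omega(n)}$, were constructed by Alon and V\~u \cite{av-97}, following H\aa stad \cite{h-94}. Our system also has to read the digits of an unknown transcript, and it must remain valid for laws that mix different transcripts.

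\begin{proof}[of Proposition \ref{prop:red}]
Write $r=2^\ell$ and $z=r\ell$. For a transcript $\tau$, define $\xi=\xi(\tau)\in[0,1)$ and its digits $e_j=e_j(\tau)\in\{0,\dots,r-1\}$ by
\[\xi=\val(\tau)\,r^{-r}=\sum_{j=1}^re_jr^{-j}.\]
Put $\xi^*=Vr^{-r}$ and $\eta=1/(4r^2)$. Let $H$ be the Sylvester--Hadamard matrix of order $r$. It has entries $\pm1$ and satisfies $H^2=rI$.

{\em The set $\Omega$.} We use $4r+\ell+1\le5r$ {\em states}
\[p_1,\dots,p_r,\qquad u_1,\dots,u_r,\qquad h_1^\pm,\dots,h_r^\pm,\qquad f_1,\dots,f_{\ell+1}.\]
An element of $\Omega$ consists of a transcript $\tau$, one state, and a number $\rho\in\{0,\dots,R\}$. We require that $\rho\ne0$ if and only if the state is $p_1$ and $\out(\tau)=0$. The circuit receives the state and $\rho$ through their indicators. Put $[u_{r+1}]=0$ and $F_i=[p_1]+\dots+[p_r]+[f_1]+\dots+[f_i]$ for $0\le i\le\ell+1$.

The objective is $t=[u_1]$. The balance functions are
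\begin{align}
&[p_i]-[p_1]&&(2\le i\le r),\label{b1}\\
&[e_j\ge i]\,([p_i]-[p_1])&&(1\le i,j\le r),\label{b2}\\
&[h_i^+]-[h_i^-]-\textstyle\sum_{j}H_{ij}[u_j]&&(1\le i\le r),\label{b3}\\
&\textstyle\sum_iH_{ji}([h_i^+]-[h_i^-])-[u_{j+1}]-\sum_i[e_j\ge i][p_i]&&(1\le j\le r),\label{b4}\\
&[f_i]-F_{i-1}\quad\text{and}\quad 2F_{\ell+1}-1&&(1\le i\le\ell+1),\label{b5}\\
&[\rho=i]-[\rho=1]&&(2\le i\le R).\label{b6}
\end{align}
Exactly one state occurs, so each of these functions has values in $\{-1,0,1\}$. We add gates for its positive and its negative part, which puts it in the form $y_a-y_b$. Only $O(R)$ inputs, gates and balance functions concern $\rho$. This gives the bounds on $m=1+k+2J$.

{\em A certificate of constant weight.} Fix $j$. Take (\ref{b4}), subtract $H_{ji}$ times (\ref{b3}) for each $i$, and add (\ref{b2}) for each $i$. As $H^2=rI$, the result is
\[r[u_j]-[u_{j+1}]-e_j[p_1],\]
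a combination of weight at most $2r+1$. Multiply by $r^{-j}$ and sum over $j$. The sum telescopes, so $[u_1]-\xi[p_1]$ is a combination of weight at most $(2r+1)/(r-1)\le5$.

Next, $[f_i]-F_{i-1}=F_i-2F_{i-1}$ and $2^{\ell+1}=2r$ give
\[r([p_1]-\eta)=\frac{2F_{\ell+1}-1}{4r}-\sum_{i=1}^{\ell+1}2^{-i}([f_i]-F_{i-1})-\sum_{i=2}^r([p_i]-[p_1]).\]
So $[p_1]-\eta$ is a combination of weight at most $2$. On all of $\Omega$,
\begin{equation}\label{eq:key}
t-\big([u_1]-\xi[p_1]\big)-\xi^*\big([p_1]-\eta\big)=\eta\xi^*-(\xi^*-\xi)[p_1]\le\eta\xi^* .
\end{equation}
This is a certificate of weight at most $7$, provided that some balanced law has $\E\,t=\eta\xi^*$.

{\em An optimal law.} Fix a transcript of value $V$. From its digits, define
\[\alpha_j=\sum_{i\ge j}e_ir^{j-1-i}\in[0,1),\qquad \beta=H(\alpha_1,\dots,\alpha_r)^T.\]
Then $\alpha_1=\xi^*$, $\alpha_{r+1}=0$, $|\beta_i|\le r$ and $(H\beta)_j=r\alpha_j=\alpha_{j+1}+e_j$. Choose the state with probabilities
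\[p_i:\ \eta,\qquad f_i:\ 2^{i-1}r\eta,\qquad u_j:\ \eta\alpha_j,\qquad h_i^\pm:\ \eta\max\{\pm\beta_i,0\}+\zeta .\]
The states $p_i$ and $f_i$ have total probability $1/2$. For $\zeta=0$, the others have total at most $(r+r^2)\eta\le1/2$. So some $\zeta\ge0$ makes the total one. Where $\rho$ has to be nonzero, choose it uniformly. The displayed relations show that (\ref{b1})--(\ref{b6}) have expectation zero, and $\E\,t=\eta\xi^*$. Hence this law is optimal and $\nu=\eta\xi^*$.

{\em The support size.} Lemma \ref{lm:sim} with $\Theta=7$ yields a cube instance in the stated time. If $\cM$ accepts, the law above has $\rho=0$ and at most $5r$ atoms. Thus $\sigma\le30r$.

Suppose that $\cM$ rejects, and consider any optimal law. The state $p_1$ has probability $\eta$, since $[p_1]-\eta$ is a combination of balance functions. In this state, equality in (\ref{eq:key}) forces $\xi=\xi^*$. By Lemma \ref{lm:krentel}, we then have $\out(\tau)=0$ and so $\rho\ne0$. By (\ref{b6}), each of the values $1,\dots,R$ has probability $\eta/R>0$. Every optimal law therefore has at least $R$ atoms, and $\sigma\ge R$. \qed
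\end{proof}

\begin{proof}[of the second claim of Theorem \ref{thm:mass}]
In this construction, replace the set of transcripts by a single element with $\val=1$ and $\out=1$, and take $R=1$. Then $\sigma\le30r$. Every optimal law gives the state $u_1$ the probability $\eta r^{-r}>0$. By Lemma \ref{lm:sim}(a), every barycenter has a support point of mass at most $r^{-r}$. \qed
\end{proof}

The construction also sharpens the NP-hardness of computing $\phi^*$ exactly \cite{ab-22}.

\begin{corollary}
Computing $\phi^*$ for cube instances is $\mathrm{FP}^{\mathrm{NP}}$-complete, under polynomial reductions that use one evaluation.
\end{corollary}

\begin{proof}
In Lemma \ref{lm:sim} we have $\E\,G_j=0$, so the minimum of $\E(q_0+\Lambda\Pi)$ is $\E\,\pi=-2\nu/3$. By Lemma \ref{lm:real}, $\phi^*$ is a known constant minus $4\nu/(3m^2)$. Since $\nu=\eta Vr^{-r}$, it reveals all oracle answers of $\cM$. Containment is part of Proposition \ref{prop:alg}. \qed
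\end{proof}

\subsection{The Two Ends of the Range}

To reach $\sigma=\Nmax$, we need a different construction. It forces fractional masses through an odd cycle.

\begin{proof}[of Theorem \ref{thm:ends}]
Let $Q$ be a penalty for the set $\Omega\subseteq\{0,1\}^k$ of transcripts. Both $\val$ and $\out$ are linear functions of $y\in\{0,1\}^k$. Put $t_1=2\val+\out$, $t_0=2\val+1-\out$ and $\alpha=2V+1$. For an integer $W>3(\|t_0\|+\|t_1\|)$, define
\[f_A(y)=WQ(y)-t_1(y),\quad f_B(y)=WQ(\mathbf 1-y),\quad f_T(y)=WQ(y)-3t_0(y).\]
Then $f_A\ge-\alpha$, $f_B\ge0$ and $f_T\ge-3\alpha$ on $\{0,1\}^k$. Fix $y^*\in\Omega$ of value $V$, so that $f_B(\mathbf 1-y^*)=0$. If $\cM$ accepts, then $f_A(y^*)=-\alpha$. If $\cM$ rejects, then $f_T(y^*)=-3\alpha$, and $f_A>-\alpha$ everywhere.

In multilinear form, the three functions have the same part $f_2$ of degree two. Write $f_I=f_2+l_I+\gamma_I$ for $I\in\{A,B,T\}$, with $l_I$ linear and $\gamma_I$ constant.

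{\em The measures.} Let $\delta=1/(2k+8)$. Seven {\em control} measures have two labels each. One label is marked, with mass $\delta$ and indicator $C_i$. A further $k$ {\em register} measures have labels $+,-,\circ$ with masses $\delta,\delta,1-2\delta$. Thus $\Nmax=2k+8$.

In a tuple, let $y_a$ indicate the label $+$ of register $a$, let $n$ count the labels $+$ and $-$, and let $b=\sum_iC_i$. The {\em pattern} of the tuple is $\{i:C_i=1\}$. The tuple with $b=n=0$ is called {\em empty}. An {\em arc} is a set $\{i,i+1,i+2\}$, with indices modulo $7$. Put
\[A=\{4,5,6,7\},\qquad B=\{1,2,3\},\qquad T=\{3,4,5\}.\]
For an arc $I=\{i,i+1,i+2\}$, the function $h_I=b-3C_{i-1}-3C_{i+3}$ equals $3$ on the pattern $I$. It vanishes on the other arcs and on $\emptyset$. Also, $h_T(A)=1$ and $h_B(A)=-2$.

Let $\cF$ consist of the tuples with
\begin{enumerate}
\item[(i)] pattern $\emptyset$ and $n\le1$,
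\item[(ii)] pattern $A$, $B$ or $T$ and $n=k$, or
\item[(iii)] one of the five other arcs as pattern and $n=0$.
\end{enumerate}

{\em A penalty for $\cF$.} We use three stages. Let $\Pi_1$ be the sum of $C_iC_j$ over the edges of the path $4,1,5,2,6,3,7$. Its zeros are the independent sets of this path. The only one of size at least four is $A$. Those of size three that do not contain both $4$ and $7$ are the seven arcs. So $\Pi_2=b(3-b)+4C_4C_7$ is nonnegative where $\Pi_1=0$, and it leaves exactly $\emptyset$, $A$ and the arcs.

Among these nine patterns, $A$, $B$ and $T$ have the indicators $\chi_A=C_4C_7$, $\chi_B=C_1C_3$ and $\chi_T=C_3C_5$. The linear function $g=b-(2k+4)(3h_T+h_B)$ is $0$ on $\emptyset$, is $3$ on the arcs in (iii), and is at most $-2k$ on $A,B,T$. Put
\[\Pi_3=n(n-1)+gn-\sum_{I\in\{A,B,T\}}\big(k(k-1)+k\,g(I)\big)\chi_I .\]
This equals $n(n-1)$ on $\emptyset$ and $n(n+2)$ on the arcs in (iii). On $A,B,T$, it is strictly decreasing in $n\in\{0,\dots,k\}$ and vanishes at $n=k$. The three stages thus give a penalty $\Pi$ for $\cF$.

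{\em The cost.} The quadratic
\[q_0=f_2(y)+C_7\,l_A(y)+C_1\,l_B(y)+(C_3-C_1)\,l_T(y)+\sum_{I\in\{A,B,T\}}\gamma_I\chi_I\]
equals $f_I(y)$ on a tuple of type (ii) with pattern $I$. It vanishes on types (i) and (iii). Hence $q_0\ge\pi:=-\alpha h_T$ on $\cF$. As $\alpha<2^{z+1}$, we can compute an integer $\Lambda>|q_0-\pi|$ of polynomial bit size. We realize $q_0+\Lambda\Pi$ in $\Z^d$ by Lemma \ref{lm:real}.

{\em The support size.} Suppose that $\cM$ accepts. Put mass $\delta$ on each of the tuples $(A,y^*)$ and $(B,\mathbf 1-y^*)$ of type (ii), and the rest on the empty tuple. This is a coupling with three tight tuples, so $\sigma=3$ by Lemma \ref{lm:tight}.

Suppose that $\cM$ rejects. Put mass $\delta/3$ on $(T,y^*)$, on $(B,\mathbf 1-y^*)$, and on each tuple of type (iii). Put mass $2\delta/3$ on each of the $2k$ nonempty tuples of type (i), and the rest on the empty tuple. This coupling uses only tight tuples. By Lemma \ref{lm:tight}, so does every optimal coupling.

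Now take any optimal coupling. It avoids the pattern $A$, because $f_A>-\alpha$. Since $\E\,h_I=\delta$, each arc $I$ then has mass $\delta/3$. This accounts for at least seven tuples. Each of the $2k$ labels $+$ and $-$ receives at most $2\delta/3$ from the patterns $B$ and $T$, so its tuple of type (i) has positive mass. Finally, the nonempty tuples have total mass at most $(2k+7)\delta<1$, so the empty tuple occurs. Therefore $\sigma\ge2k+8=\Nmax$. \qed
\end{proof}

\section{Containment and the Verification of Optimality}\label{sec:upper}

\subsection{Containment in NP and in $\PNP$}\label{subsec:contain}

Example 1 of \cite{bp-19} shows that a barycenter can have masses of arbitrary bit size. This does not obstruct containment in NP, since one short certificate is enough. Let $D$ be the least common denominator of the input masses.

\begin{lemma}[Short Masses]\label{lm:short}
For each coupling $w$ with at most $N$ tuples, there is a coupling $w'$ on a subset of these tuples, of no larger cost, whose masses are multiples of $1/(D\Delta)$ for a positive integer $\Delta\le N^{N/2}$. If $w$ is optimal and has $\sigma$ tuples, one can take $w'=w$.
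\end{lemma}

\begin{proof}
Restrict the linear program over couplings to the tuples of $w$, and let $w'$ be a basic optimal solution. Its positive masses solve a nonsingular $0/1$ system of order at most $N$, with input masses on the right-hand side. Cramer's rule and Hadamard's inequality give the first claim.

If $w$ is optimal with $\sigma$ tuples, then $w'$ is optimal and must use all of them. Their columns are linearly independent, so $w'=w$. \qed
\end{proof}

In particular, every sparsest barycenter has polynomial bit size. With $D=3$ and $N=\sigma$, we obtain the first claim of Theorem \ref{thm:mass}.

By (\ref{eq:range}), we may assume $N\le\Nmax$ in both SBE and SCMP. Lemma \ref{lm:short} then shows that SCMP is in NP, also with a strict cost bound. For fixed $m$, the value $\phi^*$ is found by a linear program of polynomial size. For fixed $d$, an exact barycenter, and with it $\phi^*$, can be computed in polynomial time \cite[Theorem 1.2]{ab-21}. In both cases, SBE reduces to SCMP with $\Phi=\phi^*$. This proves the first two claims of Theorem \ref{thm:np}.

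\begin{proof}[of Proposition \ref{prop:alg}]
From (\ref{eq:cost}), compute a common denominator $D'$ of all tuple costs and an integer upper bound $U\ge1$ on them, both of polynomial bit size. For a cube instance, take $D'=m^2$ and $U=d$.

One query to SCMP tells whether any coupling has at most $N$ tuples. If none does, we reject. Otherwise, let $\phi_N$ be the least cost of such a coupling. By Lemma \ref{lm:short}, it is a fraction in $[0,U]$ with denominator at most $\Gamma=DD'N^N$. A binary search with $O(\log(2U\Gamma))$ queries to SCMP locates it in an interval of length below $1/(2\Gamma^2)$. Continued fractions then recover it exactly. For $N=\Nmax$, this computes $\phi^*$.

A last NP query asks for a coupling with at most $\Nmax$ tuples and cost below $\phi_N$. We have $\sigma\le N$ if and only if there is none. For cube instances, $\log(2U\Gamma)=O(N\log N+\log(md))$. \qed
\end{proof}

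Together with Section \ref{subsec:fixed}, this completes Theorem \ref{thm:fixed} for $N\ge3$.

\subsection{Verifying a Barycenter}

It remains to treat verification and the bound $N=2$. Both come down to the existence of a negative cut in a graph with signed weights. Deng and Papadimitriou \cite{dp-94} used the same problem for the core of a cooperative game. For such games, Greco et al.\ \cite{gmps-11} also study whether a partition into coalitions is as good as every fractional one, a question analogous to SBE.

\begin{proof}[of the last claim of Theorem \ref{thm:np}, and of Theorem \ref{thm:fixed} for $N=2$]
For a given measure $P$, the value $\phi(P)$ is computed by solving $m$ transportation problems. The measure fails to be a barycenter exactly if a coupling with at most $\Nmax$ tuples has a smaller cost. So verification is in coNP.

Let $N=2$. The answer is YES if all measures have one support point. Otherwise, a coupling with at most two tuples exists only if all $|P_i|\le2$ and all two-point measures have the same masses $p\le1-p$. For $p<1/2$, this coupling is unique, and its optimality is a coNP question. For $p=1/2$, the answer is YES, as in \cite{ep-24}. Indeed, if tuples are encoded by signs, then $c$ is the sum of an affine and an even function. A minimizer of the even function and its negative form an optimal coupling.

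For hardness, take a graph $G$ and an integer $k\ge1$. With one variable $y_v$ for each vertex and one more variable $y_0$, put
\[f(y)=y_0\Big(k-1-\sum_vy_v\Big)+\sum_{uv\in E(G)}y_uy_v .\]
Then $f(0)=0$. A negative value occurs exactly if the size of some vertex set exceeds its number of edges by at least $k$. This holds if and only if $G$ has an independent set of size $k$.

Substitute $y_i=X_i\oplus X_*$ for all variables, where $X_*$ is an additional bit. We have $X\oplus X'=X+X'-2XX'$ and $2y_iy_j=y_i+y_j-(X_i\oplus X_j)$. So $q=2f$ is a quadratic in $X$. It is invariant under complementing all bits, and it vanishes when all bits agree.

Let each bit indicate a label of mass $1/3$ in its own measure, and apply Lemma \ref{lm:real}. If $q\ge0$, a coupling in which all bits agree is optimal. If $q(X)<0$ for some $X$, the uniform law on $X$, $\mathbf 1-X$ and $0$ has the right marginals and is cheaper.

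With two-point measures of masses $1/3$ and $2/3$, the coupling in which all bits agree is the only one with two tuples. Hence $\sigma\le2$ if and only if $G$ has no independent set of size $k$. With uniform three-point measures, we obtain a cube instance. Take a coupling with three tuples in which all bits agree, and let $P$ be its image under the mean. Distinct tuples have distinct means, so $P$ is a barycenter exactly if this coupling is optimal. Thus both problems are coNP-hard. \qed
\end{proof}

\section{Further Open Questions}\label{sec:open}

Theorem \ref{thm:ends} uses labels of small mass. For uniform three-point measures, the range (\ref{eq:range}) runs from $3$ to $2m+1$. We do not know whether its two ends are $\PNP$-hard to distinguish.

Second, Theorem \ref{thm:mass} shows that the smallest mass in a sparsest barycenter of a cube instance with $\sigma\le N$ is $N^{-\Theta(N)}$ in the worst case. The constant in the exponent remains to be determined.

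\end{document}
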